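# Parallelism Without Consensus in Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many machines can a network use while retaining the statistical rate $1/\sqrt N$ of its $N$ gradient evaluations? When all machines must output a good global model, the answer is about $\sqrt\rho\,N^{3/4}$, where $\rho$ is the spectral gap. We ask instead that the machines, each predicting on its own distribution, do as well on average as the best single model. For smooth convex losses and arbitrarily heterogeneous data, we give a gossip algorithm whose network cost is additive: it is the square root of the hitting time of the random walk. Consequently, *every* connected network supports about $\sqrt N$ machines. We also prove a lower bound for span algorithms, which determines the parallelism threshold, up to logarithms, on every vertex-transitive graph of polylogarithmic degree. The threshold is $N^{1/2}$ on the ring and $N^{(3k+2)/(4k+4)}$ on the torus of dimension $k\ge2$. For the usual global criterion, the same algorithm attains the optimal threshold on rings and two-dimensional tori at every level of heterogeneity.

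## 1. Introduction

A network of $M$ machines running for $T$ rounds can evaluate $N=MT$ stochastic gradients. It achieves *linear speed-up* if its error is $O(1/\sqrt N)$, as for one machine running $N$ rounds. The largest $M$ for which this is possible is its parallelism threshold.

Eisen, Dorfman and Levy (2025) traced the low threshold of decentralized SGD to disagreement among the machines' query points. By making those points move slowly, their DAT-SGD supports $\rho\sqrt N$ machines. Kluger, Attia and Koren (2026) reached $\sqrt\rho\,N^{3/4}$ and proved a matching lower bound for span algorithms on the path. On a ring, this is only $N^{3/8}$ machines.

Communication does two jobs in these methods. It pools samples, and it makes the machines agree. If each machine will use its model on its own data, only the first job is required. We therefore study the *local risk*: the average loss of each machine on its own distribution, minus the loss of the best common model. For identically distributed data, this is the usual excess loss. The problem remains demanding, since a machine working alone can guarantee only $1/\sqrt T$.

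Let $\kappa=LD^2/\epsilon$, where $L$ is the smoothness, $D$ bounds the norm of a minimizer, and $\epsilon$ is the target error. We prove three results.

1. **An additive network cost.** For local risk, the term $\sqrt{\kappa/\rho}$ in the round complexity can be replaced by $\sqrt\kappa+\sqrt{t_{\rm hit}}$, where $t_{\rm hit}$ is a hitting time. Heterogeneity enters only through a logarithm (Corollary 4.2).
2. **The threshold.** On vertex-transitive graphs, our algorithm and a new lower bound match up to logarithms (Theorem 5.2 and Table 1).
3. **The price of agreement.** For the global criterion with heterogeneity $\zeta$, an extra $\zeta D/(\sqrt\rho\,\epsilon)$ rounds suffice. The resulting threshold is optimal on rings and two-dimensional tori (Proposition 5.3).

**Table 1.** Parallelism bounds, up to logarithms. The torus and ring entries in the last column are tight for span algorithms.

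| Topology | DAT-SGD | Kluger et al. | This work (local risk) |
|---|---|---|---|
| Ring | $N^{1/6}$ | $N^{3/8}$ | $N^{1/2}$ |
| Two-dimensional torus | $N^{1/4}$ | $N^{1/2}$ | $N^{2/3}$ |
| $k$-dimensional torus, $k\ge2$ | $N^{k/(2k+4)}$ | $N^{3k/(4k+4)}$ | $N^{(3k+2)/(4k+4)}$ |
| Any connected graph, at least | $N^{1/6}$ | $N^{3/8}$ | $N^{1/2}$ |

Our setting differs from that of the two earlier papers in two ways. One is the criterion. The other is that each sample loss is smooth and convex and may be evaluated repeatedly, as in logistic regression. Every evaluation is charged. Section 5.2 shows that neither change alone improves the worst-case threshold $\sqrt\rho\,N^{3/4}$ on tori.

### 1.1. Related Work

Centralized minibatch SGD supports $\sqrt N$ machines, and its accelerated version supports $N^{3/4}$ (Dekel et al., 2012; Lan, 2012). Deterministic network lower bounds are due to Scaman et al. (2017; 2018), following Arjevani and Shamir (2015). Vogels et al. (2022) and Takezawa et al. (2026) refine the dependence of decentralized SGD on the topology. Our effective number of machines is close in spirit to the effective number of neighbors of Vogels et al.

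Comparing local predictions with one common model is standard in distributed online prediction (Dekel et al., 2012; Cesa-Bianchi et al., 2020). The closest work to our upper bound is Wang et al. (2018), who analyze graph-regularized multi-task learning through stability and the Laplacian spectrum. Their penalty expresses an assumed similarity between tasks. We assume no similarity and choose the penalty from the time budget. We then reach the statistical accuracy of the penalized problem with one gradient per machine per round.

Several of our tools are known:

- The penalty view of decentralized gradient descent appears in Yuan et al. (2016), and accelerated penalty methods in Gorbunov et al. (2019).
- Our outer loop combines streaming SVRG (Johnson and Zhang, 2013; Frostig et al., 2015) with the surrogate objectives of DANE (Shamir et al., 2014). Its analysis uses replace-one stability (Shalev-Shwartz et al., 2010; Lei and Ying, 2020).
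- The graph arguments use spectral embeddings (Lyons and Oveis Gharan, 2018) and ball growing (Awerbuch, 1985).

## 2. Problem Setup and Background

Machine $i\in[M]$, with $M\ge2$, draws samples from $\mathcal D_i$. Let
$$f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z),\qquad f=\frac1M\sum_if_i .$$
We assume that $f$ has a minimizer $x^*\in\mathbb R^d$ with $\|x^*\|\le D$.

**Assumption 2.1 (Smooth convex losses).** Every $f_i(\cdot,z)$ is convex and $L$-smooth.

**Assumption 2.2 (Bounded variance).** For some $\sigma>0$ and all $i,x$, we have $\mathbb E\|\nabla f_i(x,z)-\nabla f_i(x)\|^2\le\sigma^2$.

For outputs $\hat x_1,\dots,\hat x_M$, define the local and global risks
$$\mathcal R_{\rm loc}=\frac1M\sum_i\mathbb Ef_i(\hat x_i)-f(x^*),\qquad 
\mathcal R_{\rm glob}=\frac1M\sum_i\mathbb Ef(\hat x_i)-f(x^*).$$
The next assumption is used only for global risk.

**Assumption 2.3 (Bounded heterogeneity).** For all $x$, we have $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

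Fix $G_0$ with $G_0^2\ge\frac1M\sum_i\|\nabla f_i(0)\|^2$. The notation $\tilde O$ hides powers of the logarithms of $M$, $2\kappa$ and $2+G_0D/\epsilon$. For global risk it also hides those of $2+\zeta D/\epsilon$.

**Decentralized training.** The machines form a connected graph of diameter $\Delta$. For real $s>0$, let $V(s)$ be the largest number of vertices at distance less than $s$ from a vertex.

In each round, every machine may evaluate one gradient on a fresh or stored sample of its own. The network may then perform one gossip step $X\mapsto XP$, where $X\in\mathbb R^{d\times M}$ and $P$ is an irreducible, symmetric, stochastic matrix supported on the graph. Samples are never exchanged.

Let $0=\ell_1<\ell_2\le\dots\le\ell_M\le2$ be the eigenvalues of $I-P$, with orthonormal eigenvectors $v_j$. Put
$$\rho=\ell_2,\qquad t_{\rm hit}=M\max_i\sum_{j\ge2}\frac{v_j(i)^2}{\ell_j}\ \ge\ \frac1\rho .$$
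The quantity $t_{\rm hit}$ is the largest expected time for the walk $P$ to reach a given vertex from a uniform start. It is $\Theta(M^2)$ on the ring and $\Theta(M\log M)$ on the two-dimensional torus (Aldous and Fill, 2002). With Metropolis weights it is $O(M^2)$ on every connected graph (Nonaka et al., 2010).

### 2.1. Parallelism Bounds

In statements about thresholds, $L,\sigma,D$ are fixed and $N=MT$ is large. Linear speed-up means a risk of at most $C_0\sigma D/\sqrt N$ on all instances, in all dimensions, for a constant $C_0$. Idle rounds count toward $N$.

## 3. The Pitfall of Enforcing Consensus

Let $F(X)=\sum_if_i(x_i)$, where $x_i$ is column $i$ of $X$. Take a mixing matrix $0\prec Q\preceq I$ with $Q\mathbf1=\mathbf1$, and a weight decay $\mu>0$. Decentralized gradient descent iterates
$$X\leftarrow\frac{LX-\nabla F(X)}{L+\mu}\,Q. \tag{1}$$
Its fixed point minimizes
$$\Phi(X)=F(X)+\tfrac12\|X\|_A^2,\qquad A=(L+\mu)Q^{-1}-LI, \tag{2}$$
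where $\|X\|_A^2=\operatorname{tr}(XAX^\top)$.

With heterogeneous data, the columns of this fixed point disagree. Removing the disagreement takes about $1/\sqrt\rho$ gossip rounds for each of the $\sqrt\kappa$ accelerated steps.

For local risk, there is no need to remove it. Since $A\mathbf 1=\mu\mathbf1$, every $X$ satisfies
$$\frac{F(X)}M\le\frac{\Phi(X)}M\le f(x^*)+\frac{\mu D^2}2+\frac{\Phi(X)-\min\Phi}M . \tag{3}$$
No heterogeneity term appears, however weak the mixing. What mixing must control is the influence of one sample on its owner's model. This is measured by
$$g=\max_i\,(A^{-1})_{ii}.$$
Exact averaging gives $g=1/(M\mu)$. Far weaker mixing comes within a constant factor of this value.

## 4. LC-SVRG: Loosely Coupled Variance Reduction

### 4.1. The Algorithm

Let $\mathsf T_a$ be the Chebyshev polynomials. For integers $r\ge2$ and $p\ge1$, define
$$\phi_r=\frac1{r^2}\sum_{a,a'=1}^r\mathsf T_{|a-a'|},\qquad Q=\Big(\frac{I+\phi_r(P)}2\Big)^p. \tag{4}$$
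By the Chebyshev recurrence, multiplying by $Q$ takes fewer than $pr$ gossip rounds. The radius $r$ will usually be much smaller than the diameter.

**Algorithm 1 (LC-SVRG).** Set $X_0=0$. For $s=1,\dots,S$:

1. Put $\tilde X=X_{s-1}$. Machine $i$ averages $n_s=\lceil2^{s-S}n\rceil$ fresh gradients at $\tilde x_i$ to obtain $h_i$.
2. Machine $i$ draws $b$ further samples $z_{i1},\dots,z_{ib}$ and defines
$$\hat f_i(x)=\frac1b\sum_{a=1}^b\big[f_i(x,z_{ia})-\langle\nabla f_i(\tilde x_i,z_{ia}),x\rangle\big]+\langle h_i,x\rangle .$$
Let $\hat F(X)=\sum_i\hat f_i(x_i)$.
3. Starting from $Y_0=Z_0=\tilde X$, perform for $j=0,\dots,K-1$
$$Z_{j+1}=\frac{LY_j-\nabla\hat F(Y_j)}{L+\mu}\,Q,\qquad 
Y_{j+1}=Z_{j+1}+\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}(Z_{j+1}-Z_j).$$
Set $X_s=Z_K$.

Machine $i$ outputs column $i$ of $X_S$.

### 4.2. Convergence

Define the *effective number of machines* $m\in[1,M]$ by
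$$\frac1m=\max_i\sum_{j:\ \ell_j\le4/r^2}\frac{v_j(i)^2}{1+\kappa r^2\ell_j}. \tag{5}$$

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $0<\epsilon\le LD^2$ and $r\ge2$. Run Algorithm 1 with*
$$\mu=\frac\epsilon{D^2},\qquad p=\lceil\log_{4/3}M\rceil,\qquad b=\Big\lceil\frac{10^4\kappa}m\Big\rceil,\qquad n=\Big\lceil\frac{10^4\sigma^2D^2}{m\epsilon^2}\Big\rceil,$$
$$K=\big\lceil\sqrt{\kappa+1}\,\ln\big(128(\kappa+1)^2\big)\big\rceil,\qquad S=\lceil\log_2(2+2G_0D/\epsilon)\rceil .$$
*Then $\mathbb E\Phi(X_S)/M\le f(x^*)+\epsilon$, and hence $\mathcal R_{\rm loc}\le\epsilon$. The number of rounds is*
$$O\Big(\frac{\sigma^2D^2}{m\epsilon^2}\Big)+\tilde O\Big(\frac{\kappa^{3/2}}m+r\sqrt\kappa\Big).$$
*The error bound also holds for every larger $p$.*

The proof is in Appendix A. Choosing $r$ so that $m\ge M/2$ gives the following result, proved in Appendix B.

**Corollary 4.2.** *Let $T_0=O(\sigma^2D^2/M\epsilon^2)+\tilde O(\kappa^{3/2}/M)$.*

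*(a) Local risk $\epsilon$ is attained in*
$$T_0+\tilde O\Big(\min\Big\{\sqrt\kappa+\sqrt{t_{\rm hit}},\ \sqrt{\kappa/\rho}\Big\}\Big)\quad\text{rounds.}$$

*(b) If Assumption 2.3 also holds, global risk $2\epsilon$ is attained in*
$$T_0+\tilde O\Big(\min\Big\{\sqrt\kappa+\sqrt{t_{\rm hit}}+\frac{\zeta D}{\sqrt\rho\,\epsilon},\ \sqrt{\kappa/\rho}\Big\}\Big)\quad\text{rounds.}$$

For $\epsilon\asymp N^{-1/2}$ we have $\kappa\asymp\sqrt N$, so $\kappa^{3/2}/M$ is of lower order than $N/M$. Part (a) therefore gives linear speed-up, up to logarithms, whenever
$$M\le\min\big\{N^{3/4},\ N/\sqrt{t_{\rm hit}}\big\}.$$
With Metropolis weights, this covers $M\le\sqrt N$ on every connected graph.

### 4.3. Proof Sketch

The filter (4) ensures $g=O(1/m\mu)$. Replacing one of the $b$ samples in step 2 moves its owner's optimal model by at most $g/b$ times the change in that sample's gradient. Thus $b\approx Lg\approx\kappa/m$ samples per machine make the surrogate accurate enough to reduce the error by a constant factor. Near the threshold, $b$ is a constant.

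Each stage then costs about $\sqrt\kappa$ steps of $b+pr$ rounds. The large batches, which determine the statistical error, are evaluated only once per stage.

## 5. Lower Bounds

A *span algorithm* gives machine $i$ a subspace $\mathcal S_i$, initially $\{0\}$. In each round the machine evaluates one gradient at a point of $\mathcal S_i$ and adds it to $\mathcal S_i$. It then adds its neighbors' subspaces. Its output lies in $\mathcal S_i$.

Coefficients and message sizes are unrestricted. This class contains DAT-SGD, the method of Kluger et al., and Algorithm 1. The proofs for this section are in Appendix C.

### 5.1. The Parallelism Threshold

**Theorem 5.1.** *Fix a connected graph and integers $r,T\ge1$, and let $t=\lceil T/r\rceil$. There is a least-squares instance satisfying Assumptions 2.1 and 2.2 on which every $T$-round span algorithm has*
$$\mathcal R_{\rm loc}\ge\frac1{512}\min\Big\{\frac{LD^2}{t^2},\ \frac{\sigma D}{t\sqrt{T\,V(r\log_2(2M))}}\Big\}.$$
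*In this instance, $x^*$ minimizes every $f_i$.*

The usual noiseless constructions cannot prove this, because each machine can minimize its own loss without communicating. In our instance, noise prevents a cluster of machines from learning alone. Information from other clusters arrives multiplied by an ill-conditioned matrix, and undoing that multiplication takes many exchanges.

Define
$$\Lambda(\kappa)=\sqrt\kappa+\max_{1\le s\le\Delta}\ s\,\min\Big\{\sqrt\kappa,\ \sqrt{M/V(s)}\Big\}.$$

**Theorem 5.2.** *Consider local risk on a vertex-transitive graph of degree $\deg$, with $P$ the simple random walk.*

*(a) Algorithm 1 achieves linear speed-up if $T\ge\sqrt{\deg}\;\Lambda(\sqrt N)\operatorname{polylog}(N+G_0)$.*

*(b) If a span algorithm achieves linear speed-up, then $T=\Omega\big(\Lambda(\sqrt N)/\log M\big)$.*

On the $k$-dimensional torus, $V(s)\asymp s^k$ for $1\le s\le\Delta$. Hence
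$$\Lambda(\kappa)\asymp\sqrt\kappa+M\quad(k=1),\qquad\Lambda(\kappa)\asymp\sqrt\kappa\,(1+M/\kappa)^{1/k}\quad(k\ge2).$$
Solving $N/M=\Lambda(\sqrt N)$ gives Table 1. For $k\le2$, the condition reduces to $T\gtrsim\Delta$: up to logarithms, the time for one message to cross the network is enough. For $k\ge3$, heterogeneous data can require polynomially more time than that.

### 5.2. Both Changes to the Model Are Needed

First, keep the smooth losses but require a good global model.

**Proposition 5.3.** *On a torus of fixed dimension $k\ge1$, under Assumptions 2.1–2.3, a span algorithm with linear speed-up in global risk needs*
$$T=\Omega\Big(\Delta\big(1+\min\{N^{1/4},\zeta\sqrt N\}\big)\Big).$$

For constant $\zeta$, this is the threshold $\sqrt\rho\,N^{3/4}$. For $k\le2$, Corollary 4.2(b) matches it at every $\zeta$. Indeed, $\sqrt{t_{\rm hit}}=\tilde O(\Delta)$ and $\rho^{-1/2}\asymp\Delta$, while $T\ge\Delta$ implies $N^{1/4}=O(T^{3/4})$. The global threshold for $k\le2$ is therefore, up to logarithms,
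$$\Big(\frac N{1+\min\{N^{1/4},\zeta\sqrt N\}}\Big)^{k/(k+1)} .$$

Second, keep local risk but assume only a stochastic gradient oracle. The next bound is a network counterpart of the one of Woodworth et al. (2021), and it needs only bounded noise.

**Proposition 5.4.** *Fix a connected graph and integers $1\le r\le T$, and let $J=1+\lceil T/r\rceil$. There is a convex $L$-smooth $f$, common to all machines, with an unbiased oracle whose noise has norm at most $\sigma$, such that every span algorithm using each sample once has*
$$\mathcal R_{\rm loc}=\Omega\Big(\min\Big\{\frac{LD^2}{J^2},\ \frac{\sigma D}{\sqrt{T\,V(r+1)}}\Big\}\Big).$$

On a large torus, take $r=\min\{T,\lfloor c\Delta\rfloor\}$ with $c$ small. The second term then exceeds $C_0\sigma D/\sqrt N$, so linear speed-up again requires $T=\Omega(\Delta N^{1/4})$.

## 6. Conclusion and Future Work

With smooth losses, sparse networks can pool their samples polynomially faster than they can agree on a model. We determined the resulting threshold on vertex-transitive graphs, and showed that every connected graph matches the $\sqrt N$ parallelism of centralized minibatch SGD.

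Our lower bounds are for span algorithms in high dimension, and our thresholds leave logarithmic gaps. We do not characterize irregular graphs or the regime of vanishing noise. We also leave open whether smooth losses help when each sample can be evaluated only once.

## A. Proof of Theorem 4.1

We use two standard facts about a nonnegative $L$-smooth function $h$:
$$\|\nabla h(x)\|^2\le2Lh(x),\qquad h(y)\le2h(x)+L\|y-x\|^2. \tag{6}$$
The second follows from the first, smoothness, and Young's inequality. Both hold in any inner-product norm.

### A.1. The Filter

**Lemma A.1.** *Let $q$ and $a$ be the eigenvalues of $Q$ and $A$ corresponding to an eigenvalue $\ell$ of $I-P$. Then $0<q\le1$, with $q=1$ at $\ell=0$, and*
$$\frac\mu a\le\frac{144}{1+\kappa r^2\ell}\quad\text{if }\ell\le\frac4{r^2},\qquad\frac\mu a\le\Big(\frac34\Big)^p\quad\text{otherwise}.$$
*Consequently $g\le145/(m\mu)$.*

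*Proof.* Write $1-\ell=\cos\theta$ with $\theta\in[0,\pi]$, so that $\ell=2\sin^2(\theta/2)$. Then
$$\phi:=\phi_r(\cos\theta)=\frac{\sin^2(r\theta/2)}{r^2\sin^2(\theta/2)}\in[0,1],$$
with $\phi=1$ at $\theta=0$. This gives the claims on $q$. Since $L=\kappa\mu$,
$$\frac\mu a=\frac q{1+\kappa(1-q)} .$$

If $\ell>4/r^2$, then $\phi\le2/(r^2\ell)\le1/2$. Hence $q\le(3/4)^p$.

If $\ell\le4/r^2$, then $r\theta/2\le\frac\pi2r\sin(\theta/2)\le2.23$. On $[0,2.23]$ we have $\sin u\ge u/3$. Therefore
$$1-\phi=\frac2{r^2}\sum_{c,c'=1}^r\sin^2\frac{(c-c')\theta}2\ge\frac{\theta^2(r^2-1)}{108}\ge\frac{r^2\ell}{72}.$$
It follows that $1-q\ge(1-\phi)/2\ge r^2\ell/144$, which gives the first bound.

Expanding in eigenvectors, $\mu g\le144/m+(3/4)^p$. Finally, $(3/4)^p\le1/M\le1/m$. ∎

### A.2. Accuracy of the Surrogate

Let $X^\circ$ minimize $\Phi$, and put $\mathcal E(X)=\Phi(X)-\Phi(X^\circ)$. Define
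$$B_i(x,z)=f_i(x,z)-f_i(x_i^\circ,z)-\langle\nabla f_i(x_i^\circ,z),x-x_i^\circ\rangle,\qquad B_i(x)=\mathbb E_zB_i(x,z).$$
These functions are nonnegative and $L$-smooth. Since $\nabla\Phi(X^\circ)=0$,
$$\mathcal E(X)=\sum_iB_i(x_i)+\tfrac12\|X-X^\circ\|_A^2. \tag{7}$$

**Lemma A.2.** *Condition on $\tilde X$ in stage $s$, and let $\hat X$ minimize $\hat\Phi=\hat F+\frac12\|\cdot\|_A^2$. If $\delta:=Lg/b\le1/64$, then*
$$\mathbb E\,\mathcal E(\hat X)\le4\delta\,\mathcal E(\tilde X)+\frac{2Mg\sigma^2}{n_s}.$$

*Proof.* Let $\eta_i(z)$ be $\nabla f_i(x_i^\circ,z)-\nabla f_i(\tilde x_i,z)$ minus its mean. By (6), $\mathbb E\|\eta_i\|^2\le2LB_i(\tilde x_i)$.

The matrix $\Xi=\nabla\hat\Phi(X^\circ)$ has independent, mean-zero columns
$$\xi_i=\frac1b\sum_a\eta_i(z_{ia})+h_i-\nabla f_i(\tilde x_i).$$
Only diagonal entries of $A^{-1}$ contribute to the expected squared norm, so
$$\mathbb E\|\Xi\|_{A^{-1}}^2\le W:=\frac gb\sum_i\mathbb E\|\eta_i\|^2+\frac{Mg\sigma^2}{n_s}\le2\delta\,\mathcal E(\tilde X)+\frac{Mg\sigma^2}{n_s}. \tag{8}$$

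**Empirical error.** Put $U=\hat X-X^\circ$. Expanding around $X^\circ$ gives
$$\hat\Phi(\hat X)-\hat\Phi(X^\circ)=\frac1b\sum_{i,a}B_i(\hat x_i,z_{ia})+\tfrac12\|U\|_A^2+\langle\Xi,U\rangle .$$
The left side is at most $-\frac12\|U\|_A^2$, because $\hat\Phi$ is 1-strongly convex in $\|\cdot\|_A$. Let $\hat B=\sum_i\mathbb EB_i(\hat x_i,z_{i1})$. Young's inequality and the exchangeability of each machine's samples give
$$\hat B+\tfrac12\mathbb E\|U\|_A^2\le W/2. \tag{9}$$

**Population error.** Fix $i$. Replace $z_{i1}$ by an independent copy $z'$, and call the new minimizer $\hat X'$. The gradient of the new objective at $\hat X$ vanishes outside column $i$. That column equals $v/b$, where
$$v=\nabla B_i(\hat x_i,z')-\nabla B_i(\hat x_i,z_{i1})+\eta_i(z')-\eta_i(z_{i1}).$$
Strong convexity gives $\|\hat X'-\hat X\|_A\le\sqrt g\,\|v\|/b$. By Cauchy–Schwarz, every column of a matrix has norm at most $\sqrt g$ times the $A$-norm of the matrix. Hence
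$$\|\hat x_i'-\hat x_i\|\le g\|v\|/b.$$
Since $z'$ is independent of $\hat X$, (6) gives
$$\mathbb E\|v\|^2\le8L\,\mathbb EB_i(\hat x_i)+8L\,\mathbb EB_i(\hat x_i,z_{i1})+8\,\mathbb E\|\eta_i\|^2 .$$
The matrix $\hat X'$ has the law of $\hat X$ and is independent of $z_{i1}$. Using (6) again,
$$\mathbb EB_i(\hat x_i)=\mathbb EB_i(\hat x_i',z_{i1})\le2\,\mathbb EB_i(\hat x_i,z_{i1})+\frac{Lg^2}{b^2}\mathbb E\|v\|^2 .$$
Sum over $i$ and write $\bar B=\sum_i\mathbb EB_i(\hat x_i)$, which is finite by (9) and smoothness. We obtain
$$\bar B\le2\hat B+8\delta^2(\bar B+\hat B)+8\delta W.$$
For $\delta\le1/64$, this implies $\bar B\le3\hat B+W/2$. By (7) and (9), $\mathbb E\,\mathcal E(\hat X)\le2W$. Now apply (8). ∎

### A.3. Completing the Proof

Let $\kappa_1=\kappa+1$ and $C=A+LI=(L+\mu)Q^{-1}$. Since $A\succeq\mu Q^{-1}=C/\kappa_1$, both $\Phi$ and $\hat\Phi$ are 1-smooth and $1/\kappa_1$-strongly convex in $\|\cdot\|_C$. Moreover,
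$$Y-\nabla\hat\Phi(Y)C^{-1}=\frac{LY-\nabla\hat F(Y)}{L+\mu}\,Q.$$
Step 3 is therefore Nesterov's method for $\hat\Phi$ in this norm. Its standard guarantee (Bubeck, 2015, Theorem 3.18) is
$$\hat\Phi(X_s)-\hat\Phi(\hat X)\le\frac{1+1/\kappa_1}{2}\,e^{-K/\sqrt{\kappa_1}}\,\|\tilde X-\hat X\|_C^2 .$$
Using strong convexity, $C\preceq\kappa_1A$, (7), and the choice of $K$, we get
$$\|X_s-\hat X\|_C^2\le2\kappa_1^2e^{-K/\sqrt{\kappa_1}}\|\tilde X-\hat X\|_A^2\le\frac{\mathcal E(\tilde X)+\mathcal E(\hat X)}{16}.$$
Applying (6) to $\mathcal E$ in the $C$-norm gives $\mathcal E(X_s)\le3\mathcal E(\hat X)+\mathcal E(\tilde X)/16$.

By Lemma A.1, $\delta\le145/10^4<1/64$. Lemma A.2 then yields
$$\mathbb E\,\mathcal E(X_s)\le\tfrac14\mathbb E\,\mathcal E(X_{s-1})+\frac{6Mg\sigma^2}{n_s}.$$
Since $A\succeq\mu I$, we have $\mathcal E(0)\le MG_0^2/(2\mu)$. Unrolling the recursion,
$$\frac{\mathbb E\,\mathcal E(X_S)}M\le\frac{4^{-S}G_0^2}{2\mu}+\frac{12g\sigma^2}n\le\frac\epsilon8+\frac\epsilon4 .$$
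Together with (3), this proves the error bound. Stage $s$ takes at most $n_s+b+K(b+pr)$ rounds, and $\sum_sn_s\le2n+S$. This gives the round count. ∎

## B. Proof of Corollary 4.2

**Part (a).** By (5), $M/m\le1+t_{\rm hit}/(\kappa r^2)$. Thus $r=2+\lceil\sqrt{t_{\rm hit}/\kappa}\rceil$ gives $m\ge M/2$. Alternatively, $r=\lceil3/\sqrt\rho\rceil$ leaves only $j=1$ in (5), so $m=M$. Use the smaller radius.

**Part (b).** Take $p=\lceil\log_{4/3}(M+\zeta^2D^2/\epsilon^2)\rceil$, and let $r$ be the smaller of
$$\Big\lceil\frac3{\sqrt\rho}\Big\rceil\qquad\text{and}\qquad2+\Big\lceil\sqrt{\frac{t_{\rm hit}}\kappa}+\frac{12\zeta D}{\epsilon\sqrt{\kappa\rho}}\Big\rceil.$$
Again $m\ge M/2$. Let $a_2\ge\mu$ be the smallest eigenvalue of $A$ on $\mathbf1^\perp$. For either radius, Lemma A.1 gives $\zeta^2/a_2\le\epsilon$.

Let $x_i$ be the columns of $X_S$, with mean $\bar x$, and put $\Gamma^2=\frac1M\sum_i\|x_i-\bar x\|^2$. By convexity of each $f_i$,
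$$\frac{F(X_S)}M\ge f(\bar x)+\frac1M\sum_i\langle\nabla f_i(\bar x)-\nabla f(\bar x),x_i-\bar x\rangle\ge f(\bar x)-\zeta\Gamma .$$
Hence $\Phi(X_S)/M\ge f(\bar x)-\zeta\Gamma+a_2\Gamma^2/2$.

Apply the filter (4) once more, with radius $\lceil3/\sqrt\rho\rceil$ and exponent $\lceil\log_{4/3}(2\kappa)\rceil$. This takes $\tilde O(\rho^{-1/2})$ rounds, which is within the stated bound. It preserves $\bar x$ and divides $\Gamma$ by at least $2\kappa$. By smoothness, the resulting outputs satisfy
$$\frac1M\sum_if(\hat x_i)\le f(\bar x)+\frac\mu4\Gamma^2\le\frac{\Phi(X_S)}M+\zeta\Gamma-\frac{a_2}4\Gamma^2\le\frac{\Phi(X_S)}M+\frac{\zeta^2}{a_2}.$$
Take expectations and apply Theorem 4.1. ∎

## C. Proofs for Section 5

Throughout, a sample $z$ is uniform on $\{\pm e_1,\dots,\pm e_{N^2}\}\subset\mathbb R^{1+N^2}$, and $e_0$ is the remaining basis vector. Draw each machine's first $T$ samples in advance. With probability at least $1/2$, these $N$ samples lie on distinct axes. We work on this event. Every machine's excess loss is nonnegative in the instances below, so this costs only a factor of two.

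### C.1. Proof of Theorem 5.1

**Clusters.** Choose a remaining vertex. Let $\nu_a$ count the remaining vertices within distance $ar$ of it, measured in the original graph. Take the smallest $a\ge0$ with $\nu_{a+1}\le2\nu_a$, so that $a\le\log_2M$. Make the inner $\nu_a$ vertices a cluster, remove all $\nu_{a+1}$ vertices, and repeat.

The clusters cover at least half the machines and are at pairwise distance greater than $r$. Each holds at most $n:=T\,V(r\log_2(2M))$ samples.

**A chain.** Put $J=2t$ and $\gamma=D/J^{3/2}$. On $\mathbb R^J$, define $(Bx)_a=x_a-x_{a+1}$ with $x_{J+1}=0$, and
$$H=B^\top B/4,\qquad w_a=\gamma(J+1-a),\qquad y=H^{1/2}w.$$
Then $0\preceq H\preceq I$, $\|w\|\le D$, $Bw=\gamma\mathbf1$, and $\|y\|=D/(4t)$.

The matrix $H$ is tridiagonal, and $Hw$ is supported on the first coordinate. Let $\pi$ be a polynomial of degree at most $t$ with $\pi(0)=1$. Then $\pi(H)w$ agrees with $w$ after coordinate $t$, so
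$$\|\pi(H)y\|^2=\tfrac14\|B\pi(H)w\|^2\ge\tfrac14\gamma^2t=\tfrac12\|y\|^2. \tag{10}$$

**The losses.** Let $\mathcal Z=\mathbb R^J\otimes\mathbb R^{1+N^2}$, with $H$ acting on the first factor. A parameter $x$ consists of a shared block $x^0\in\mathcal Z$ and a private block $x^c\in\mathcal Z$ for each cluster $c$. Define
$$R_cx=H^{1/2}x^0+(I-H)^{1/2}x^c .$$
Then
$$R_cR_c^\top=I,\qquad R_cR_{c'}^\top=H\quad(c\ne c'). \tag{11}$$
Machines outside the clusters have zero loss. Machines in cluster $c$ have
$$f_i(x,z)=\frac\beta2\|R_cx-y\otimes u_z\|^2,\qquad u_z=e_0+\sqrt n\,z,\qquad\beta=\min\Big\{L,\frac\sigma{\sqrt n\,\|y\|}\Big\}.$$
These losses are convex and $L$-smooth, with gradient variance $\beta^2n\|y\|^2\le\sigma^2$. The point with shared block $w\otimes e_0$ and zero private blocks has norm at most $D$ and minimizes every $f_i$. The excess loss in cluster $c$ is $\frac\beta2\|R_cx-y\otimes e_0\|^2$.

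**What a cluster can reach.** Let $\mathcal W_c(j)$ be the span of the vectors $H^ay\otimes u_z$, where $0\le a\le j$ for samples of cluster $c$, and $1\le a\le j$ for samples of other clusters.

We claim that for every round $\tau$, with $j=\lfloor\tau/r\rfloor$:

- gradients computed in cluster $c$ in round $\tau$ lie in $R_c^\top\mathcal W_c(j)$;
- after round $\tau$, every machine $i$ of cluster $c$ has $R_c\mathcal S_i\subseteq\mathcal W_c(j)$.

We argue by induction. A gradient equals $\beta R_c^\top(R_cx-y\otimes u_z)$, so the first claim follows from the second claim for round $\tau-1$.

For the second claim, $\mathcal S_i$ is spanned by gradients from cluster $c$ and gradients computed in other clusters by round $\tau-r$. By (11), $R_c$ maps the former into $\mathcal W_c(j)$. It maps the latter into the spaces $H\mathcal W_{c'}(j-1)\subseteq\mathcal W_c(j)$.

**The error.** An output in cluster $c$ therefore satisfies
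$$R_c\hat x_i=\sum_z\pi_z(H)y\otimes u_z,$$
where each $\pi_z$ has degree at most $t$, and $\pi_z(0)=0$ for samples of other clusters. Put
$$\alpha=\sum_{z\text{ in }c}\pi_z(H)y,\qquad\pi=1-\sum_{z\text{ not in }c}\pi_z .$$
The samples are orthonormal, and cluster $c$ has at most $n$ of them. Thus
$$\begin{aligned}\|R_c\hat x_i-y\otimes e_0\|^2&=\|\alpha-\pi(H)y\|^2+n\sum_z\|\pi_z(H)y\|^2\\&\ge\|\alpha-\pi(H)y\|^2+\|\alpha\|^2\\&\ge\tfrac12\|\pi(H)y\|^2\ \ge\ \tfrac14\|y\|^2,\end{aligned}$$
where the last step is (10). Every clustered machine has excess loss at least $\beta\|y\|^2/8$. Hence $\mathcal R_{\rm loc}\ge\beta\|y\|^2/32$, and substituting $\beta$ and $\|y\|$ proves the theorem. ∎

### C.2. Proof of Theorem 5.2

**Part (a).** Fix $j\ge2$. Let $\Pi$ project onto the eigenvectors of $I-P$ with eigenvalues in $(0,\ell_j]$. By transitivity, its diagonal is a constant $\nu\ge(j-1)/M$. Writing $\Pi_i$ for column $i$,
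$$\frac1{\deg}\sum_{u\sim i}\|\Pi_i-\Pi_u\|^2=2\big(\Pi(I-P)\big)_{ii}\le2\ell_j\nu.$$
Put $s_j=(2\deg\cdot\ell_j)^{-1/2}$. Columns of adjacent vertices differ by at most $\sqrt\nu/s_j$. If $u$ is within distance $s_j$ of $i$, then $\|\Pi_i-\Pi_u\|^2\le\nu$, which means $\Pi_{iu}\ge\nu/2$.

The rows of $\Pi$ sum to zero, so $s_j<\Delta$. Also $\nu=\sum_u\Pi_{iu}^2\ge V(s_j)\nu^2/4$, so
$$V(s_j)\le\frac{4M}{j-1}. \tag{12}$$

Write $\Lambda=\Lambda(\kappa)$ and take
$$r=2+\Big\lceil\Lambda\sqrt{8\deg\cdot(1+\ln M)/\kappa}\Big\rceil .$$
If $\ell_j\le4/r^2$, then $s_j\sqrt\kappa>\Lambda$, and in particular $s_j>1$. The definition of $\Lambda$ now forces $s_j^2M/V(s_j)\le\Lambda^2$. With (12), this gives
$$\frac1{\ell_j}=2\deg\cdot s_j^2\le\frac{8\deg\cdot\Lambda^2}{j-1}.$$
By transitivity, the sum in (5) does not depend on $i$. Therefore
$$\frac Mm\le1+\frac{8\deg\cdot\Lambda^2}{\kappa r^2}\sum_{j=2}^M\frac1{j-1}\le2 .$$
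Apply Theorem 4.1 with $\epsilon=C_0\sigma D/\sqrt N$ for a large constant $C_0$. Its first term is then at most $T/2$, and $\kappa^{3/2}/m=O(T/N^{1/4})$. The remaining term is $\tilde O(\sqrt{\deg}\,\Lambda(\sqrt N))$, since constant factors in $\kappa$ change $\Lambda$ only by constant factors.

**Part (b).** Give every machine Nesterov's noiseless chain function, on which $T$ sequential span steps leave error $\Omega(LD^2/T^2)$ (Nesterov, 2004, Section 2.1.2). The network reaches at most one new coordinate per round. Hence $T=\Omega(N^{1/4})$.

Let $s$ attain the maximum in $\Lambda(\sqrt N)$. For a large constant $C_1$, put $s'=s/C_1$ and $r=\lfloor s'/\log_2(2M)\rfloor$. If $r=0$, then $\Lambda(\sqrt N)=O(N^{1/4}\log M)$ and we are done.

Otherwise, pack disjoint balls along a shortest path of length $\Delta$. All balls have the same size, so $V(s')\le3s'M/\Delta\le3M/C_1$. Theorem 5.1 and linear speed-up imply
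$$\lceil T/r\rceil\ge c\min\big\{N^{1/4},\sqrt{M/V(s')}\big\},$$
where $c>0$ does not depend on $C_1$. For large $C_1$ and $N$, the right side is at least $2$, so $T/r$ is at least half of it. Finally, $V(s')\le V(s)$ and $r=\Omega(s/\log M)$. ∎

### C.3. Proof of Proposition 5.3

**Crossing the network once.** Let $n=T\,V(T+1)$ and $u_z=e_0+\sqrt n\,z$. Give every machine the loss $\frac\beta2\|x-Du_z\|^2$, with $\beta=\min\{L,\sigma/(D\sqrt n)\}$.

Each output is a combination $\sum_zc_zu_z$ of at most $n$ samples. Its squared distance to $De_0$ is
$$\Big(\sum_zc_z-D\Big)^2+n\sum_zc_z^2\ge D^2/2 .$$
The risk is thus at least $\beta D^2/8$. Linear speed-up forces $V(T+1)=\Omega(M)$, that is, $T=\Omega(\Delta)$.

**Crossing it repeatedly.** If the side length is below $4$, the bound $T=\Omega(N^{1/4})$ from C.2 suffices. Otherwise let $r=\lfloor\text{side}/4\rfloor$. Consider the two slabs whose first coordinate lies in $[0,r)$ and in $[2r,3r)$. They have equal size at least $M/8$ and are more than $r$ apart.

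We split a chain between them, as in Scaman et al. Put $t=1+\lceil T/r\rceil$, and define $J,\gamma,B,w$ from $t$ as in C.1. Let $\beta=\min\{L/2,\zeta J/D\}$. Let $\psi(0)=0$, and let $\psi'(u)$ be $\beta u$ clipped to $[-\beta\gamma,\beta\gamma]$. Give the slabs the noiseless losses
$$-\beta\gamma x_1+\sum_{a\text{ even}}\psi((Bx)_a)\qquad\text{and}\qquad\sum_{a\text{ odd}}\psi((Bx)_a),$$
and give all other machines zero loss.

Each coordinate occurs in at most one term of each loss. Both losses are therefore $2\beta$-smooth, with gradient norm at most $\beta\gamma\sqrt J\le\zeta$. Their sum is $\sum_a[\psi((Bx)_a)-\beta\gamma(Bx)_a]$, which is minimized at $w$.

Odd coordinates first become nonzero in the first slab, and even coordinates in the second. Every new coordinate after the first requires a crossing, so all outputs vanish after coordinate $t$. Each of the last $t$ terms is then $\beta\gamma^2/2$ above its minimum. Hence
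$$\mathcal R_{\rm glob}\ge\frac{t\beta\gamma^2}{16}=\Omega\Big(\min\Big\{\frac{LD^2}{t^2},\frac{\zeta D}t\Big\}\Big).$$
Linear speed-up requires $t=\Omega(\min\{N^{1/4},\zeta\sqrt N\})$. By the first part, $t=O(T/\Delta)$. ∎

### C.4. Proof of Proposition 5.4

Let $x$ consist of $J$ blocks $x_a\in\mathbb R^{1+N^2}$. Put
$$n=rV(r+1),\qquad\gamma=\frac D{4J^{3/2}},\qquad G=\min\Big\{\frac{L\gamma}5,\frac\sigma{2\sqrt n}\Big\},$$
$$\varphi(x)=G\max\Big\{-2J\gamma,\ \max_{a\le J}\big(\tfrac12\|x_a\|-\langle e_0,x_a\rangle-a\gamma\big)\Big\}.$$
Let $f(x)=\min_y\{\varphi(y)+\frac L2\|x-y\|^2\}$. This function is convex and $L$-smooth.

Since $\varphi$ is $\frac32G$-Lipschitz, the minimizing $y$ satisfies $\|x-y\|\le0.3\gamma$, and $f\ge\varphi-G\gamma/4$. The point with all blocks equal to $4J\gamma e_0$ has norm $D$ and attains $\min f=-2GJ\gamma$.

The oracle adds $\sigma z$ to the last nonzero block of $\nabla f(x)$, if there is one. Say that $x$ *solves* block $a$ if $\langle e_0,x_a\rangle>\frac12\|x_a\|$. The relation $\nabla f(x)=L(x-y)\in\partial\varphi(y)$ gives two facts.

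1. Suppose $x$ does not solve block $a$ and vanishes after it. Then piece $a$ exceeds every later piece by at least $G\gamma$ at $x$, and by at least $0.1G\gamma$ at $y$. So $\nabla f(x)$ vanishes after block $a$.
2. Each $y_a$ is a soft-thresholding of $x_a+\lambda Ge_0/L$ for some $\lambda\in[0,1]$. So block $a$ of $\nabla f(x)$ is a multiple of $x_a$ plus $\alpha e_0$, with $|\alpha|\le G$.

Call the first block that no vector in any $\mathcal S_i$ solves the *frontier*. By fact 1, all subspaces vanish beyond the frontier. In particular, they vanish on a block at the moment it becomes the frontier.

During the next $r$ rounds, at most $n$ new oracle answers can reach any machine. By fact 2, the projection of its subspace on the frontier lies in the span of at most $n$ vectors $\alpha_ze_0+\sigma z$, with $|\alpha_z|\le G$ and distinct samples $z$. Every vector $u$ in this span satisfies
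$$\langle e_0,u\rangle\le\frac{G\sqrt n}\sigma\|u\|\le\tfrac12\|u\| .$$
Thus the frontier advances at most once every $r$ rounds, and after $T$ rounds it is at most $J$. Every output has $\varphi\ge-GJ\gamma$, so its excess loss is at least
$$\frac{GJ\gamma}2=\frac{GD}{8\sqrt J}.$$
Substituting $G$ and using $Jr\le3T$ completes the proof. ∎
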